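# Global Convergence of the Nonlinear PCA Learning Rule for Small Slopes or Weak Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Oja proved that separating matrices are locally stable for the averaged nonlinear PCA learning rule, and observed global convergence in simulations. Here global convergence is proved for the stochastic rule itself, with as many neurons as sources, in two regimes. In the first, a smooth odd activation function has a sufficiently small slope. In the second, the activation function is fixed, for example the cubic or a hyperbolic tangent of any slope, and the whitened mixture is sufficiently weak relative to added white Gaussian noise. Besides moment and nondegeneracy conditions, all pairwise sums of kurtoses must have the sign dictated by the activation function. Any nonsingular initial matrix is allowed, with the smallness threshold depending on it. For suitable decreasing learning rates, the weights converge with high probability. The limit separates exactly if at most one source is asymmetric, and approximately otherwise. In the first regime, the inverse slope and the sample size can be taken polynomial in the dimension and the conditioning of the problem. An example with three sources shows that Oja's stability conditions alone do not imply global convergence.

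## 1 Introduction

A layer of linear neurons trained by a constrained Hebbian rule learns a principal subspace of its input. Passing the outputs through an activation function $g$ gives the *nonlinear PCA learning rule* of Oja, Ogawa and Wangviwattana [13]:

$$W_{k+1}=W_k+\mu_k\,[x_k-W_k\,g(W_k^Tx_k)]\,g(W_k^Tx_k)^T. \tag{1}$$

Here $g$ acts elementwise, $\mu_k>0$ is the learning rate, and $W_k$ is an $n\times n$ matrix with $n\ge2$. The rule is used for signal separation under the following model.

**Assumption 1.** The $x_k$ are independent copies of $x=Bu$, where $B$ is orthogonal and the elements of $u$ are independent, with zero means and unit variances.

With $Z=B^TW$, the averaged form of (1) is

$$dZ/dt=E\{[u-Zg(Z^Tu)]\,g(Z^Tu)^T\}. \tag{2}$$

The main theorem of Oja [12] concerns symmetric sources and odd $g$. If $E\{u_ig(\alpha_iu_i)\}=\alpha_iE\{g^2(\alpha_iu_i)\}$ for all $i$, then $\mathrm{diag}(\alpha_i)$ is a stationary point of (2). The Jacobian there splits into explicit blocks of sizes one and two, and the point is asymptotically stable when these blocks are. Convergence from distant initial values was examined only numerically.

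To our knowledge, the published separation theorems for (1) with several nonlinear units have remained local. The rule has been related to a reconstruction error [8] and, under an orthogonality constraint, to kurtosis contrasts [9]. Global analyses concern other algorithms, such as one-unit and deflation methods [4, 10], constrained flows for nonnegative sources [14], projected gradient methods with injected noise [5], and linear networks [11]. On the geometric side, Boumal [1] and D. Jin [7] proved the conjecture of [17] that only signed permutations locally maximize $\sum q_{ij}^4$ on the orthogonal group. These results do not apply directly to (1), which does not preserve orthogonality and is not a gradient method.

Our main result, Theorem 1, shows that in two regimes the unmodified rule (1) separates from an arbitrary nonsingular initial matrix, even a saddle point of (2). Symmetry of the sources is not required.

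Section 2 explains through an example why the rule orthogonalizes its weights. Section 3 states Theorem 1, and also Theorem 2, which exhibits a spurious attractor outside the two regimes. Section 4 gives conclusions, and the Appendix contains the proofs.

## 2 Orthogonalization of the weights: an example

**Example 1.** Let $u=\xi$ be a standard Gaussian vector. Let $g$ be odd, nondecreasing and continuously differentiable, with $g'$ of polynomial growth. Put

$$m(p)=E\{g'(\sqrt p\,\xi_1)\}-E\{g^2(\sqrt p\,\xi_1)\},$$

and suppose that

$$m\text{ has exactly one zero }\alpha^2\text{ in }(0,\infty),\qquad m'(\alpha^2)<0. \tag{3}$$

We show that $Z^TZ\to\alpha^2I$ along every solution of (2) with nonsingular initial value.

Write $y=Z^T\xi$, $Z^TZ=(p_{jl})$ and $H_{jl}=E\{g(y_j)g(y_l)\}$. Gaussian integration by parts turns (2) into

$$dZ/dt=ZS,\qquad S_{jj}=m(p_{jj}),\qquad S_{jl}=-H_{jl}\quad(j\ne l). \tag{4}$$

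In particular, $Z$ stays nonsingular. For $j\neq l$, Price's formula [16] gives $\partial H_{jl}/\partial p_{jl}=E\{g'(y_j)g'(y_l)\}>0$. Also $H_{jl}=0$ when $p_{jl}=0$. Thus $H_{jl}$ has the sign of $p_{jl}$, and $e_j=2\sum_{l\ne j}p_{jl}H_{jl}/p_{jj}$ is nonnegative. From (4),

$$\frac d{dt}\log p_{jj}=2m(p_{jj})-e_j,\qquad \frac d{dt}\log\frac{\det Z^TZ}{\prod_jp_{jj}}=\sum_je_j .$$

The ratio on the right is at most one by Hadamard's inequality, so each $e_j$ is integrable. The function $|\log(p_{jj}/\alpha^2)|+\int_t^\infty e_j$ has derivative at most $-2|m(p_{jj})|$ almost everywhere. Hence $p_{jj}\to\alpha^2$. Since the ratio is nondecreasing, the solution stays in a compact set of nonsingular matrices. By LaSalle's principle all $e_j$ vanish on its limit set, so $p_{jl}\to0$ for $j\ne l$. This proves the assertion.

For Gaussian input, every matrix $\alpha Q$ with $Q$ orthogonal is stationary. The same is true for a linear activation function and any white input. Near either situation, we shall see that the weights first become almost orthogonal and then rotate slowly, in a direction determined by the kurtoses.

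## 3 Analysis of the nonlinear PCA learning rule

### 3.1 Small slopes and weak signals

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, and $0<\beta<1$ is a parameter.

**Assumption 2.** The signals $v_1,\dots,v_n$ are independent, with zero means, unit variances and kurtoses $\kappa_i=E\{v_i^4\}-3$. The function $f$ is odd and seven times continuously differentiable. For some $\nu\ge1$ and $\Lambda\ge2$,

$$|f^{(j)}(y)|\le\Lambda(1+|y|)^\nu\quad(0\le j\le7),\qquad E\{|v_i|^{8\nu+24}\}\le\Lambda .$$

One of the following cases holds.

- **Case A (small slope).** Here $u=v$ and $g(y)=f(\beta y)$, with $f'(0)=1$. The support of each $v_i$ has at least five points. Put $\alpha=\beta^{-1/2}$ and $\theta=f'''(0)/6$.
- **Case B (weak signals).** Here $u=\sqrt\beta\,v+\sqrt{1-\beta}\,\xi$, with $\xi$ standard Gaussian and independent of $v$. The function $g=f$ is nondecreasing and satisfies (3), which defines $\alpha>0$. Put $\theta=\alpha^2E\{g'''(\alpha\xi_1)\}/6$.

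In both cases, write $V_k=\alpha^{-1}B^TW_k$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $W_0$ be nonsingular, and assume*

$$\theta(\kappa_i+\kappa_j)>0\qquad\text{for all }i\ne j. \tag{5}$$

*There is a constant $L\ge 2$, independent of $\beta$ and of the learning rates, such that the following hold for $\beta\le L^{-2}$.*

1. *For each signed permutation matrix $P$, equation (2) has an asymptotically stable stationary point $\alpha V_P$ with $|V_P-P|\le L\beta$. If at most one $v_i$ is asymmetric, then $V_P$ is a diagonal matrix times $P$.*

2. *Let the learning rates be deterministic and nonincreasing, and suppose that for some $N$*
$$\sum_k\mu_k=\infty,\qquad\sum_k\mu_k^2\le\beta^8,\qquad\sum_{k<N}\mu_k\ge\beta^{-4},\qquad\mu_N\ge e^{-1/\sqrt\beta}. \tag{6}$$
*Then, with probability at least $1-\beta^{-7}\sum_k\mu_k^2\ge1-\beta$, there is a signed permutation matrix $P$ such that*
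$$V_k\to V_P\qquad\text{and}\qquad|V_k-P|\le L\beta\quad\text{for all }k\ge N.$$

3. *In Case A one can take $L=\Lambda^C$, with $C$ depending only on $\nu$. For this, $\Lambda$ must also bound $n$, $|W_0|$, $|W_0^{-1}|$, the reciprocals of the numbers in (5), and $1/E\{p(v_i)^2\}$ for all $i$ and all monic polynomials $p$ of degree at most four.*

The proof is in the Appendix.

**Note 1.** Condition (5) is sharp apart from the case of equality. If it is strictly reversed for some pair, stationary points that tend to $P$ as $\beta\to0$ are unstable for small $\beta$ (Step 4 of the proof). Thus the local criterion already gives global convergence in these regimes. Pairwise conditions of this form are familiar from the local analysis of the EASI algorithm [2].

**Note 2.** Either regime can be imposed on given whitened data. Multiplying the input by $c$ is equivalent, after rescaling $W$, to multiplying the slope by $c^2$. Case B arises when the training input is mixed with artificial Gaussian noise, and the learned matrix can then be applied to the clean input.

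**Note 3.** Some condition on the supports is needed in Case A. With two binary sources, weight vectors started on the two diagonals of the square stay on those diagonals.

The theorem covers both families of activation functions considered in [12].

**Corollary 1.** *Let the signals have finite moments of all orders, let $W_0$ be nonsingular, and take $\mu_k=\beta^5(k+1)^{-2/3}$. For sufficiently small $\beta$, the conclusions of Theorem 1 hold with $N=\lceil\beta^{-27}\rceil$ in each of these situations:*

1. *Case A with $g(y)=\tanh(\beta y)$, if $\kappa_i+\kappa_j<0$ for all $i\ne j$;*
2. *Case B with $g(y)=\tanh(by)$ for any fixed $b>0$, if $\kappa_i+\kappa_j<0$ for all $i\ne j$;*
3. *Case B with $g(y)=y^\nu$ for any odd $\nu\ge3$, if $\kappa_i+\kappa_j>0$ for all $i\ne j$.*

In particular, consider $n$ uniform sources and any orthogonal initial matrix. The tanh rule with a slope inverse polynomial in $n$ separates them to within $\sqrt\beta$, with high probability, after polynomially many samples.

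### 3.2 Steep sigmoids and strong signals

Smallness of $\beta$ cannot simply be omitted from either case.

**Theorem 2.** *Let $n=3$ and $g(y)=\tanh(by)$ with $b\ge6$. Let $u=\sqrt\beta\,v+\sqrt{1-\beta}\,\xi$, where the $v_i$ are independent uniform signs and $\beta<1$ is sufficiently close to one. Then (2) has a diagonal stationary point satisfying Oja's stability conditions. It also has an asymptotically stable nonsingular stationary point $Z_*$ whose entries all have modulus at least $0.47$.*

*If $B^TW_0=Z_*$, all entries of $B^TW_k$ keep this lower bound for all $k$ with probability at least $1-c\sum_k\mu_k^2$, where $c$ does not depend on the learning rates.*

These sources have identical, smooth, symmetric densities with negative kurtosis. By Corollary 1, either a small enough slope or enough added noise removes the failure.

## 4 Conclusions

For small slopes, and for fixed activation functions with weak signals, local stability of the averaged equation has been strengthened to global convergence of the learning rule with high probability. No orthogonalization step is needed, and the fluctuations of the input suffice to leave saddle points. Theorem 2 shows that Oja's conditions alone do not give such a result.

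The exponents have not been optimized and are not practical recommendations. We have not proved convergence with probability one. Global convergence for noiseless uniform sources at the moderate slopes simulated in [12] also remains open.

## 5 APPENDIX

### Proof of Theorem 1

We write $O(t)$ for a quantity of norm at most $\Lambda^Ct$, with $C$ depending only on $\nu$. In Case A, $\Lambda$ is as in part 3. In Case B, it is a sufficiently large constant depending on $n$, $f$, $W_0$ and the law of $v$. "Small" means below a suitable positive number $1/O(1)$. A fixed number of constants will be chosen, and $\beta$ is taken small last. Part 3 therefore follows from the proofs of parts 1 and 2.

Let $\mathrm{sk}$ and $\mathrm{sym}$ denote skew and symmetric parts, $\circ$ entrywise products and powers, and $E_k$ conditional expectation before step $k$. Put

$$c_i=\theta\kappa_i,\qquad\Gamma=\mathrm{diag}(c_i),\qquad\chi=\min_{i\ne j}(c_i+c_j).$$

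For orthogonal $Q$, define

$$F(Q)=\tfrac14\sum_{i,j}c_iq_{ij}^4,\qquad M=Q^T\Gamma Q^{\circ3},\qquad\omega(Q)=\mathrm{sk}\,M.$$

The gradient of $F$ on the orthogonal group is $Q\omega(Q)$. Its Hessian is the self-adjoint operator $A_Q$ on skew matrices given by

$$\langle\Omega,A_Q\Omega\rangle=3\sum_{i,j}c_iq_{ij}^2(Q\Omega)_{ij}^2+\langle M,\Omega^2\rangle. \tag{7}$$

**Step 1. The mean field.** With $y=V^Tu$, the rule becomes $V_{k+1}=V_k+\eta_kU(V_k,u_k)$, as follows.

- In Case A, $\eta_k=\beta\mu_k$ and $U=[u-V\varphi(y)]\varphi(y)^T$, where $\varphi(y)=\beta^{-1/2}f(\beta^{1/2}y)$. Put $w=\beta$.
- In Case B, $\eta_k=\mu_k$ and $U=[\alpha^{-1}u-Vg(\alpha y)]g(\alpha y)^T$. Put $w=\beta^2$.

Let $h(V)=E\{U(V,u)\}$ and $\Delta=V^TV-I$.

**Lemma 1.** *For $|V|=O(1)$ we have $E|U|^4=O(1)$ and*

$$h(V)=VS(\Delta)+w\,[r(V)+O(\beta)]. \tag{8}$$

*The functions $VS$ and $r$, and their first two derivatives, are $O(1)$. The $O(\beta)$ term has derivative $O(\beta)$. The matrix $S$ is symmetric, and near zero $S(\Delta)=-\frac12\mathcal L\Delta+O(|\Delta|^2)$, where $\mathcal L$ is self-adjoint and $\mathcal L\ge1/O(1)$. For orthogonal $Q$, $\mathrm{sk}(Q^Tr(Q))=\omega(Q)$.*

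*Proof.* In Case A, Taylor's formula gives

$$U=(I-VV^T)uu^TV+\beta\theta\,[(I-VV^T)u(y^{\circ3})^T-Vy^{\circ3}y^T]+\beta^2U_2, \tag{9}$$

where $U_2$ and its derivative in $V$ are $O((1+|u|)^{2\nu+6})$. This gives (8) with $S=-\Delta$. At $V=Q$, independence gives $E\{y_j^3y_l\}=3\delta_{jl}+\sum_i\kappa_iq_{ij}^3q_{il}$. Thus $Q^Tr(Q)=-3\theta I-M^T$, whose skew part is $\omega(Q)$.

In Case B, let $\phi(u)$ be an entry of $U$ or of its derivative in $V$. Both $\phi$ and $\bar\phi(z)=E\{\phi(\sqrt{1-\beta}\,\xi+z)\}$ are even. Compare $E\bar\phi(\sqrt\beta v)$ with $E\bar\phi(\sqrt\beta\xi')$, where $\xi'$ is standard Gaussian, by Taylor expansion with a remainder of order six. The odd terms vanish and the quadratic terms agree. Therefore

$$E\phi(u)=E\phi(\xi)+\frac{\beta^2}{24}\sum_i\kappa_iE\{\partial_i^4\phi(\xi)\}+O(\beta^3).$$

This gives (8), with $S$ as in (4) for $Z=\alpha V$. To first order, $S_{jj}=\alpha^2m'(\alpha^2)\Delta_{jj}$ and $S_{jl}=-\alpha^2(Eg'(\alpha\xi_1))^2\Delta_{jl}$ for $j\ne l$. Hence $\mathcal L$ is positive definite.

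At $V=Q$ we have $\mathrm{sk}(Q^TU)=\alpha^{-1}\mathrm{sk}(yg(\alpha y)^T)$. For $j\ne l$, the Gaussian mean of $\partial_i^4[y_jg(\alpha y_l)]$ is $4\alpha^3q_{ij}q_{il}^3Eg'''(\alpha\xi_1)$. This gives the last assertion. ∎

**Step 2. Approach to the orthogonal group.** In Case A let $R=3\sqrt n$. In Case B let $R=2+\sup|V(t)|$, taken along the solution of $\dot V=VS$ from $V_0$. This is finite by Example 1.

Consider the martingale

$$\Xi_k=\sum_{j<k}\eta_j[U(V_j,u_j)-h(V_j)],$$

stopped when $|V_k|$ first exceeds $R$. Let $G$ be the event that $\Xi_k$ converges and $\sup_k|\Xi_k|\le\beta^3$. Doob's inequality and the martingale convergence theorem give

$$\Pr(G)\ge1-O(\beta^{-6})\sum_k\mu_k^2. \tag{10}$$

Interpolate the points $V_k-\Xi_k$ linearly at the times $\sum_{j<k}\eta_j$, and call the resulting path $\tilde V$. Since $\eta_k\le\beta^4$, on $G$ and up to the stopping time the path is within $O(\beta^3)$ of the iterates and satisfies

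$$d\tilde V/dt=h(\tilde V)+O(\beta^3). \tag{11}$$

In Case A, the derivative of $|\tilde V|^2$ is at most $2|\tilde V|^2-2|\tilde V|^4/n+O(\beta)$, and $|V_0|\le 1$. Hence $|\tilde V|^2\le2n$, and stopping never occurs.

Put $\psi=|\tilde V-\tilde V^{-T}|$, so that $\psi(0)=O(\beta^{-1/2})$. Along $\dot V=-V\Delta$, each singular value $s$ satisfies $\frac d{dt}(s-1/s)=-(1+s^2)(s-1/s)$. The operator norm of $\tilde V^{-1}$ is at most $1+\psi$. Therefore

$$\dot\psi\le-\psi+O(\beta)(1+\psi)^2\le-\psi/2+O(\beta)$$

while $\psi\le\psi(0)+1$. It follows that $\psi(t)\le\psi(0)e^{-t/2}+O(\beta)$ for all $t$. Also $|\Delta|\le|\tilde V|\psi$.

In Case B, Example 1 and Gronwall's inequality bring $\tilde V$ into a fixed small neighborhood of $\{\Delta=0\}$ in time $O(1)$, without stopping. In this neighborhood,

$$\dot\Delta=-\mathcal L\Delta+O(|\Delta|^2+w). \tag{12}$$

Hence the path stays there, and $|\Delta|$ decays exponentially down to the level $O(w)$.

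From now on we use *slow time*, which is $w$ times the time above. Step $k$ has slow duration $\gamma_k=w\eta_k=\beta^2\mu_k$. Define the *tube* $|\Delta|\le Kw$, with $K=O(1)$ large enough for the following two statements to hold in both cases.

- On $G$, from slow time one onward, the path and the iterates satisfy $|\Delta|\le Kw/2$.
- The field $h$ points strictly inward at the boundary of the tube. This follows from (12), which holds in both cases by Lemma 1.

**Step 3. Coordinates in the tube.** Let $\pi(V)=V(I+\Delta)^{-1/2}$ be the orthogonal polar factor. Near an orthogonal $Q_0$, use the coordinates $X=\mathrm{sk}(Q_0^T\pi(V))$ and $\Delta$. The inverse map is

$$V=Q_0\,[X+(I+X^2)^{1/2}]\,(I+\Delta)^{1/2}.$$

For $\rho\le1/4$, the *box* $\mathcal B(Q_0,\rho)$ is the image of the convex set $|X|\le\rho$, $|\Delta|\le Kw$. A point of the tube outside the box has $|\pi(V)-Q_0|>\rho$.

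To accommodate large random steps, we cut off the functions $X$ and $\Delta$ smoothly between $|V^TV-I|=1/4$ and $1/2$. They and their first three derivatives are then $O(1)$ everywhere.

Put $\varepsilon_k=\beta^2\mu_k$ in Case A and $\varepsilon_k=\beta^{-2}\mu_k$ in Case B. In both cases, $\beta^2\mu_k\le\varepsilon_k\le\beta^2$.

**Lemma 2.** *Write the slow equation $\dot V=h(V)/w$ in a box as $\dot X=\Phi$, $\dot\Delta=\Psi$, and let $Q=\pi(V)$. Then*

$$\dot Q=Q\omega(Q)+O(\beta),\qquad\Phi=\omega(Q_0)+O(|X|+\beta), \tag{13}$$

$$\frac{\partial(\Phi,\Psi)}{\partial(X,\Delta)}=\begin{pmatrix}A_{Q_0}+O(\rho+\beta)&O(1)\\O(1)&-\mathcal L/w+O(1)\end{pmatrix}. \tag{14}$$

*There is $\sigma=1/O(1)$, with $\sigma\le1$, such that for small $\rho$, any $V_k$ in the box and any skew $\Omega$ of norm one,*

$$E_k|V_{k+1}-V_k|^4=O(\gamma_k^2\varepsilon_k^2),\qquad\mathrm{Var}_k\langle\Omega,X_{k+1}\rangle\ge\sigma\gamma_k\varepsilon_k. \tag{15}$$

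*The constants do not depend on $\rho$ or $Q_0$.*

*Proof.* Put $H=(I+\Delta)^{1/2}$. The field $VS$ moves $Q$ with velocity $Q\Omega_0$, where $H\Omega_0+\Omega_0H=HS-SH$. Thus $\Omega_0$ depends only on $\Delta$ and vanishes to second order at zero. After division by $w$, its contribution to $\Phi$ is $O(w)$, with $X$-derivative $O(w)$ and $\Delta$-derivative $O(1)$. The same field moves $\Delta$ with velocity $S(I+\Delta)+(I+\Delta)S$. This depends only on $\Delta$ and has derivative $-\mathcal L+O(w)$.

By Lemma 1, the contribution of $r$ to $\Phi$ at $\Delta=0$ is $\mathrm{sk}(Q_0^TQ\omega(Q))$. Its derivative at $X=0$ is

$$X\mapsto\mathrm{sk}\big[3Q_0^T\Gamma(Q_0^{\circ2}\circ(Q_0X))-X\,\mathrm{sym}\,M\big].$$

This operator is self-adjoint with quadratic form (7), so it equals $A_{Q_0}$. The derivative bounds in Lemma 1 now give (13) and (14).

The moment bound in (15) follows from (9) in Case A and from Lemma 1 in Case B. For the variance, note that

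$$X_{k+1}-X_k=\eta_k\,\mathrm{sk}(Q_0^TU)+O\big((\rho+\beta)\eta_k|U|+\eta_k^2|U|^2\big).$$

In Case A, put $z=Q_0^Tu$. Up to $O(\rho+\beta)$ in $L^2$, the variable $\langle\Omega,Q_0^TU\rangle/\beta$ is a polynomial in $u$ with leading part

$$-\theta\sum_{j\ne l}\Omega_{jl}z_j^3z_l=\sum_{|\mathbf m|=4}a_{\mathbf m}u^{\mathbf m}.$$

The sum $\sum\mathbf m!\,a_{\mathbf m}^2$ is $24$ times the squared norm of the symmetric coefficient tensor. It is therefore invariant under orthogonal changes of variables, and equals $6\theta^2$. Hence $\sum a_{\mathbf m}^2\ge\theta^2/4$. Expanding in products of the monic orthogonal polynomials of the $u_i$ shows that the polynomial has variance at least $\theta^2/(4\Lambda^4)$. Moreover, $|\theta|\ge1/O(1)$ by (5).

In Case B, put $z=Q_0^T\xi$. Up to $O(\rho+\sqrt\beta)$ in $L^2$, the variable $\langle\Omega,Q_0^TU\rangle$ equals $\alpha^{-1}\sum\Omega_{jl}z_jg(\alpha z_l)$. The variance of this sum is

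$$\alpha^{-2}\big[E\{g^2(\alpha\xi_1)\}-(E\{\xi_1g(\alpha\xi_1)\})^2\big].$$

It is positive, because $\theta\ne0$ means that $g$ is not linear. ∎

**Step 4. Proof of part 1.** At a signed permutation $P$, the matrix $M$ is diagonal, with entries $c_i$ in some order. Hence $\omega(P)=0$, and $A_P$ has eigenvalues $-(c_i+c_j)/2$ for $i<j$.

Choose $\rho_0=1/O(1)$ small. By (14), the quadratic form of the Jacobian on $\mathcal B(P,\rho_0)$ is at most $-\chi/4$ times the squared norm. Also $\Phi=A_PX+O(\rho_0|X|+\beta)$, so the field points strictly inward on the whole boundary of the box. The flow is therefore a contraction of the box in these coordinates. It has a unique stationary point $V_P$, which is exponentially stable, and $\Phi=0$ gives $|V_P-P|=O(\beta)$.

Let $D$ be the diagonal matrix that changes the sign of one symmetric source. The map $V\mapsto DVP^TDP$ commutes with $h$ and preserves the box. By uniqueness, $V_PP^T$ commutes with $D$. If this holds for $n-1$ sources, then $V_PP^T$ is diagonal. This proves part 1.

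For Note 1, observe that (12) and (14) do not use (5). By (12), stationary points tending to $P$ lie in the tube. Taking the Schur complement in (14) shows that the bounded eigenvalues of their Jacobians tend to the numbers $-(c_i+c_j)/2$.

**Step 5. Directions of ascent.** The test direction and the choice of a largest entry below follow D. Jin [7], who treats equal weights at stationary points. We need a quantitative version with unequal weights, one of which may be negative.

**Lemma 3.** *Let $\chi_0=\chi/(16n)$ and $0<\delta\le\chi_0/(n\max_ic_i)$. Suppose that the orthogonal matrix $Q$ is farther than $2\sqrt{n\delta}$ from every signed permutation. Then $|\omega(Q)|$ or the largest eigenvalue of $A_Q$ is at least $\chi_0\delta^2/4$.*

*Proof.* For an entry $q=q_{ab}$, put $t=q^2$, $d=1-t$, $z=Q^Te_a$ and $\Omega=ze_b^T-e_bz^T$, where $e_a,e_b$ are coordinate vectors. Then $|\Omega|^2\le2$, $z^TM=c_a(z^{\circ3})^T$, and

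$$(Q\Omega)_{ij}=\delta_{ia}\delta_{jb}-q_{ib}q_{aj},\qquad\Omega^2=q(ze_b^T+e_bz^T)-zz^T-e_be_b^T.$$

Consequently

$$\langle M,\Omega^2\rangle+q\langle M,\Omega\rangle=-c_a\sum_{j\ne b}q_{aj}^4-\sum_{i\ne a}c_iq_{ib}^4 .$$

Substitution in (7) gives $J:=\langle\Omega,A_Q\Omega\rangle+q\langle\omega,\Omega\rangle=\sum_ic_iJ_i$, where

$$J_a=3td^2+(3t-1)\sum_{j\ne b}q_{aj}^4,\qquad J_i=(3t-1)q_{ib}^4+3q_{ib}^2\sum_{j\ne b}q_{ij}^2q_{aj}^2\quad(i\ne a).$$

Since $2+\sqrt2<4$, it suffices to find an entry with $J\ge\chi_0\delta^2$.

Call row $i$ *regular* if $c_i\ge\chi_0$. At most one row is irregular. If there is one, number it $n$ and put $c^-=\max(0,-c_n)$. Every regular row then has $c_i-c^-\ge\chi/2$. If all rows are regular, put $c^-=0$. Note also that $\delta\le1/(8n^2)$.

*(i) Suppose that a regular row $a$ has an entry with $1/3\le t\le1-\delta$.* All $J_i$ are then nonnegative. We claim that $J_n\le J_a$ if row $n$ is irregular. This gives $J\ge(c_a-c^-)J_a\ge\chi_0\delta^2$.

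To prove the claim, put $\tau=q_{nb}^2/d\in[0,1]$ and delete column $b$. Row $a$ becomes $\sqrt d\,p$ with $|p|=1$. By orthogonality, row $n$ becomes $\pm\sqrt{t\tau}\,p+\sqrt{1-\tau}\,p'$, where $p'$ is a unit vector orthogonal to $p$, or zero if $\tau=1$.

Put $\zeta=\sum p_j^4$. From $p_j^2+p_j'^2\le1$ we get $\sum p_j^2p_j'^2\le1-\zeta$. The Cauchy–Schwarz inequality, applied to $p^{\circ3}-\zeta p$ and $p'$, gives

$$\Big(\sum p_j^3p_j'\Big)^2\le\sum p_j^6-\zeta^2\le\zeta^{3/2}-\zeta^2\le\tfrac12\zeta(1-\zeta).$$

Expanding, and then using these bounds and $3t\ge1$, we obtain

$$\begin{aligned}\frac{J_a-J_n}{d^2}&=1-\zeta+(1-\tau^2)\,[3t(1+\zeta)-1]\mp6\tau\sqrt{t\tau(1-\tau)}\sum p_j^3p_j'-3\tau(1-\tau)\sum p_j^2p_j'^2\\&\ge(1-\zeta)[\tau^3+(1-\tau)^3]+3t\zeta(1-\tau^2)-\sqrt{18\,t\tau^3(1-\tau)\zeta(1-\zeta)}.\end{aligned}$$

Considering $\tau\ge1/2$ and $\tau<1/2$ separately shows that $(1+\tau)[\tau^3+(1-\tau)^3]\ge\frac32\tau^3$. The last line is therefore nonnegative by the inequality of arithmetic and geometric means. This proves the claim.

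*(ii) Otherwise, each entry of a regular row is either large, with square above $1-\delta$, or small, with square below $1/3$.* Suppose that every regular row had a large entry. These entries would lie in different columns. The remaining column, if any, would have squared entry above $1-(n-1)\delta$ in row $n$. Then $|Q-P|^2\le4n\delta$ for some signed permutation $P$, contrary to hypothesis.

So some regular row has only small entries. Among the small entries of regular rows, choose $q_{ab}$ maximizing $m_*=c_aq_{ab}^2$. Then $m_*\ge\chi_0/n$, and $m_*\ge8\chi_0$ if there is an irregular row.

An entry sharing a row or column with a large one has $c_iq_{ij}^2<\chi_0/n$. Hence row $a$ and column $b$ contain no large entry, and their entries in regular rows satisfy $c_iq_{ij}^2\le m_*$. The regular rows thus contribute to $J$ at least

$$3m_*d^2-2(1-3t)m_*d=m_*(1-t)(1+3t)\ge m_*.$$

An irregular row with $c_n\ge0$ contributes at least $-c_n\ge-m_*/8$. If $c_n<0$, then $c^-q_{aj}^2\le m_*$, so the row contributes at least $-3m_*q_{nb}^2(1-q_{nb}^2)\ge-3m_*/4$. In every case, $J\ge m_*/4\ge\chi_0\delta^2$. ∎

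Call $Q$ *far* if its distance from every signed permutation exceeds $\rho_0/8$. By Lemma 3 there is $\lambda=1/O(1)$, with $\lambda\le1$, such that at every far $Q$ either $|\omega(Q)|\ge\lambda$ or $A_Q$ has an eigenvalue at least $\lambda$.

**Step 6. Leaving a box.** Escape caused by sampling noise is studied in [15, 3], and the comparison of two trajectories is used in [6]. Here we compare two independent runs, which removes the bias in (13).

A *block* is a set of consecutive steps of total slow duration between $T$ and $2T$. It is *even* if all its indices are below $N$ and its learning rates vary by at most a factor of two.

**Lemma 4.** *There are $\rho,p_0=1/O(1)$ and $1\le T=O(\beta^{-1/2})$ with the following property. If an even block starts in the tube at a point whose polar factor $Q_0$ is far, then the iterates leave $\mathcal B(Q_0,\rho)$ during the block with conditional probability at least $p_0$.*

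*Proof.* In the box, Taylor's formula and (15) show that the mean increment of $(X,\Delta)$ is $\gamma_k(\Phi,\Psi)+O(\gamma_k\varepsilon_k)$.

Suppose first that $|\omega(Q_0)|\ge\lambda$. For small $\rho$, the component of $X$ along $\omega(Q_0)$ has mean increment at least $\lambda\gamma_k/2$. Since $X=O(1)$, the expected slow time until exit or the end of the block is $O(1)$. Markov's inequality gives exit probability at least $1/2$ when $T$ is large enough.

Otherwise $A=A_{Q_0}$ has an eigenvalue at least $\lambda$. It has fewer than $n^2$ eigenvalues, so some $\lambda_0\in(0,\lambda)$ has distance at least $\lambda_1=\lambda/(2n^2)$ from its spectrum.

Run two independent copies of the algorithm from the given point, and let $(d,e)$ be the difference of their coordinates. Split $d=d_++d_-$ according to the eigenvalues of $A$ above and below $\lambda_0$. For a constant $0<\vartheta\le1$, put

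$$q(d,e)=|d_+|^2-\vartheta(|d_-|^2+|e|^2),\qquad D^2=|d|^2+|e|^2.$$

The spectral gap gives $\langle d_+-\vartheta d_-,Ad\rangle\ge\lambda_0q+\lambda_1\vartheta|d|^2$.

Consider a step with both copies in the box. By independence and (15), the form $q$ evaluated at the increment of $(d,e)$ has mean at least $(2\sigma-O(\vartheta))\gamma_k\varepsilon_k$. Fix $\vartheta=1/O(1)$ so that this is at least $\frac32\sigma\gamma_k\varepsilon_k$.

By (14), the difference of the two drifts contributes to $E_k(q_{k+1}-q_k)$ at least

$$2\gamma_k\Big[\lambda_0q+\big(\lambda_1\vartheta-O(\rho+\beta)\big)|d|^2-O(1)|d||e|+\Big(\frac{\vartheta}{O(w)}-O(1)\Big)|e|^2\Big].$$

The Taylor remainders contribute $O(\gamma_k\varepsilon_kD)$, where $D=O(\rho+\beta)$. Taking $\rho$ and then $\beta$ small, we obtain

$$E_k(q_{k+1}-q_k)\ge\gamma_k\,(2\lambda_0q_k+\lambda_1\vartheta D_k^2+\sigma\varepsilon_k).$$

Also, by (15), $E_k(q_{k+1}-q_k)^2=O(\gamma_k\varepsilon_k)(D_k^2+\varepsilon_k)$.

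Let $\varepsilon$ be the first $\varepsilon_k$ of the block, so that $\varepsilon/2\le\varepsilon_k\le\varepsilon$ throughout it. Put $Y_k=a+q_k/\varepsilon$, with $a\ge2$ to be chosen. Initially $Y=a$. Stop when a copy leaves the box, when $Y_k<a-\sigma/8$, or when the block ends. Before stopping, the increment $I_k=Y_{k+1}-Y_k$ satisfies

$$E_kI_k\ge\frac{\gamma_k(1+D_k^2/\varepsilon)}{O(1)},\qquad E_kI_k^2=O(\gamma_k)(1+D_k^2/\varepsilon).$$

The constants here do not depend on $a$. Fix $a=O(1)$ so that $E_kI_k^2\le\frac a4E_kI_k$.

Put $\hat Y=\max(Y,a/2)$. Before stopping, $\hat Y_k=Y_k$, and $\hat I=\hat Y_{k+1}-Y_k$ satisfies $\hat I\ge I_k$ and $|\hat I|\le|I_k|$. Hence

$$\log\frac{\hat Y_{k+1}}{Y_k}\ \ge\ 1-\frac{Y_k}{\hat Y_{k+1}}\ =\ \frac{\hat I}{Y_k}-\frac{\hat I^2}{Y_k\hat Y_{k+1}}\ \ge\ \frac{I_k-2I_k^2/a}{Y_k}.$$

Since $Y_k\le a(1+D_k^2/\varepsilon)$, the right side has conditional mean at least $\gamma_k/O(1)$. This has two consequences.

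First, $1/\hat Y_k$ is a supermartingale until stopping. The probability of stopping with $Y<a-\sigma/8$ is therefore at most $1-\sigma/(8a)$.

Second, $\log\hat Y_k$ has mean increment at least $\gamma_k/O(1)$. By (6) and $q=O(1)$, we always have $\log(\hat Y_k/a)\le2\beta^{-1/2}$. The expected slow time until stopping is therefore $O(\beta^{-1/2})$. For a suitable $T=O(\beta^{-1/2})$, the end of the block is reached with probability at most $\sigma/(16a)$.

Thus one of the copies leaves the box with probability at least $\sigma/(16a)$. The copies have the same law, so we may take $p_0=\sigma/(32a)$. ∎

**Step 7. Proof of part 2.** Divide the steps in the slow time interval $[1,\beta^{-2}/2]$ into blocks, discarding a remainder. By (6), at most $\log_2(\mu_0/\mu_N)\le2\beta^{-1/2}$ blocks are not even. Hence there are $\ell\ge\beta^{-2}/(6T)$ even blocks.

Call an even block *successful* if it starts outside the tube, starts at a point whose polar factor is not far, or leaves its box. By Lemma 4, each is successful with conditional probability at least $p_0$. The Azuma–Hoeffding inequality gives at least $p_0\ell/2$ successes, except with probability at most

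$$e^{-p_0^2\ell/8}\le e^{-1/\beta}\le\mu_N^2. \tag{16}$$

Now work on $G$. By (11) and (13), $Q=\pi(\tilde V)$ satisfies $\dot Q=Q\omega+O(\beta)$ after slow time one. Therefore $\frac d{dt}F(Q)\ge|\omega|^2/2-O(\beta^2)$, and

$$\int_1^{\beta^{-2}/2}|\omega|^2\,dt=O(1).$$

The iterates stay in the tube, so leaving a box moves the polar factor by more than $\rho$. Over such a block, $\int|\omega|\ge\rho-O(\beta T)\ge\rho/2$, and hence $\int|\omega|^2\ge\rho^2/(8T)$. Only $O(T)$ blocks can be of this kind. This number is less than $p_0\ell/2$, because $\ell/T\ge1/O(\beta)$.

Thus, outside the exceptional events in (10) and (16), some block starts with its polar factor within $\rho_0/8$ of a signed permutation $P$. These events have total probability at most $\beta^{-7}\sum_k\mu_k^2$.

Let $\varrho(t)$ be the distance from $\tilde V(t)$ to $V_P$ in the coordinates of $\mathcal B(P,\rho_0)$. At the start of that block, $\varrho\le\rho_0/4$. Step 4 and (11) give

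$$\dot\varrho\le-\chi\varrho/4+O(\beta). \tag{17}$$

The path therefore stays in the box, with $\varrho\le\rho_0/4$, and $\varrho=O(\beta)$ from slow time $\beta^{-2}$ onward. By (6), this gives $|V_k-P|=O(\beta)$ for all $k\ge N$.

Finally, the path $\tilde V+\Xi_\infty$ also stays in the box. Its distance from the iterates tends to zero, and so does its error term in (11). It therefore satisfies (17) with an error tending to zero. Since $\sum_k\gamma_k=\infty$, we conclude that $V_k\to V_P$. ∎

### Proof of Theorem 2

First let $u=v$ be uniform on $\{\pm1\}^3$, and now write $h(Z)$ for the right side of (2). Let $Z_0$ be either $I$ or $\frac12\mathbf 1\mathbf 1^T-I$, and put $s_0=\mathrm{sign}(Z_0^Tu)$. In the second case, $s_0=Z_0^Tu+\frac12u_1u_2u_3\mathbf 1$. In both cases the singular values of $Z_0$ lie in $[\frac12,1]$, and

$$|(Z_0^Tu)_j|\ge\tfrac12,\qquad E\{s_0s_0^T\}=I,\qquad E\{us_0^T\}=Z_0.$$

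For a random vector $z$, let $\|z\|_*^2$ be the largest eigenvalue of $E\{zz^T\}$. The residual $e_0=u-Z_0s_0$ satisfies $E\{e_0s_0^T\}=0$ and $\|e_0\|_*\le1$.

Let $|Z-Z_0|\le0.03$, and put $y=Z^Tu$, $s=g(y)$ and $e=u-Zs$. Each $y_j$ keeps its sign, and $|y_j|\ge0.448$. For $b\ge6$,

$$g'(y_j)\le4b\exp(-0.896b)<0.12,\qquad|s-s_0|\le2\sqrt3\exp(-0.896b)<0.02.$$

Hence $\|s\|_*\le1.02$, $\|e\|_*\le1.06$, and $E|Xs|^2\ge0.98^2|X|^2$ for every matrix $X$. With $s'=g'(y)\circ(X^Tu)$,

$$\begin{aligned}\langle X,Dh(Z)X\rangle&=-E|Xs|^2-E\langle Xs,Zs'\rangle+E\langle X^Te,s'\rangle\\&\le[-0.98^2+0.12\,(1.02\cdot1.03+1.06)]\,|X|^2\le-0.7|X|^2.\end{aligned}$$

At $Z=Z_0$ we have $|s-s_0|\le2\sqrt3\exp(-6)<0.009$, and

$$h(Z_0)=E\{e_0(s-s_0)^T\}-Z_0E\{(s-s_0)s^T\}.$$

Thus $|h(Z_0)|<0.019<0.7\cdot0.03$. The field points strictly inward on the boundary of each ball and contracts distances within it.

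As $\beta\to1$, the field for the noisy sources and its derivative converge to $h$ and $Dh$ uniformly on the two balls. Both properties therefore persist, and each ball contains a unique stationary point, which is exponentially stable.

The point near $I$ is diagonal by the symmetry argument of Step 4. Its Jacobian has a negative definite quadratic form, so all the blocks in Oja's theorem are stable. Every matrix in the other ball is nonsingular and has entries of modulus at least $0.47$.

For the last assertion, apply (10) and (11) to $B^TW_k$, with $\beta^3$ replaced by a sufficiently small constant. Contraction then keeps the iterates in the ball, except with probability at most $c\sum_k\mu_k^2$. ∎

### Proof of Corollary 1

The stated learning rates have a divergent sum, and

$$\sum_k\mu_k^2\le4\beta^{10},\qquad\sum_{k<N}\mu_k\ge\beta^5N^{1/3}\ge\beta^{-4},\qquad\mu_N\ge\beta^{23}/3.$$

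Hence (6) holds for small $\beta$. It remains to check (3) in Case B and to find the sign of $\theta$.

In situation 1, $\theta=-1/3$.

In situation 2, $Eg'(\sqrt p\,\xi_1)$ decreases from $b$ to $0$ with negative derivative, while $Eg^2(\sqrt p\,\xi_1)$ increases from $0$ to $1$. This gives (3). Moreover, $Eg'''(\sqrt p\,\xi_1)=2\frac d{dp}Eg'(\sqrt p\,\xi_1)<0$, so $\theta<0$.

In situation 3, $m(p)=\nu!!\,p^{(\nu-1)/2}-(2\nu-1)!!\,p^\nu$ satisfies (3), and $\theta>0$. ∎
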